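# Nontrivial limiting degree distributions of ergodic exchangeable bipartite graphs are power laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the degree distributions that exchangeable models of sparse networks can produce. We consider bipartite graphex processes, ordinary graphex processes and exchangeable feature allocations, each with a fixed directing parameter (the ergodic case). We assume only that the degree of a uniformly chosen vertex, taken on one side in the bipartite case, converges in distribution. We prove that the limit $\mu$, unless it is concentrated at one or at infinity, is a pure power law: $\mu(k)\sim \mathrm{const}\cdot k^{-1-b}$ for some $b>0$. Moreover $b/(1+b)\le\mu(1)\le b$, with equality only for the Yule–Simon and Sibuya laws respectively. If this power law is not a Sibuya law, then the empirical degree distribution remains random, and the activities on the other side of the graph have tail index $1/b$. Every pair $(b,\mu(1))$ with $\mu(1)<1$ that satisfies the bounds occurs, and Caron's bipartite model attains all of them off the Yule–Simon boundary.

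## 1 Introduction

Heavy-tailed degrees are one of the main reasons for building Bayesian nonparametric models of networks. We use the language of Caron [11] and call the two sides of a bipartite graph *readers* and *books*. In the stable Indian buffet process [23, 9], the degrees of books follow a power law while those of readers are Poisson. To obtain heavy tails on both sides, Caron gave each reader a weight $\gamma_i$ and each book a weight $w_j$, drew the weights from completely random measures (CRMs), and linked $i$ to $j$ with probability $1-e^{-\gamma_iw_j}$. This construction led to the model of Caron and Fox [12] and to the general class of graphex processes [24, 7].

In the power-law regimes studied for these models, the limiting degree distribution is the Sibuya (or Karlin–Rouault) law, whose tail is

$$\mathrm{Sib}_b(>k)=\frac{\Gamma(k+1-b)}{\Gamma(1-b)\,k!},\qquad 0<b<1. \tag{1}$$

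Caron, Panero and Rousseau [13] proved this for integrable graphexes, assuming regular variation and a bound on codegrees. The same law appears for exchangeable partitions, where converse statements are also available [16, 22], and for edge-exchangeable multigraphs [15]. Its exponent $1+b$ lies in $(1,2)$. Bloem-Reddy et al. [6], working with convergence in probability, concluded that larger exponents are out of reach of the usual forms of exchangeability. Such exponents are associated with preferential attachment and the Yule–Simon law

$$\mathrm{YS}_b(>k)=\frac{\Gamma(1+b)\,k!}{\Gamma(k+1+b)},\qquad b>0. \tag{2}$$

In related rank-one models, heavy-tailed weights are known to give exponent two [19, 14] and a loss of self-averaging [14, 1].

The results on graphs above obtain a power law by assuming one for the parameters. They leave open what exchangeability itself allows. Could another model have geometric or log-normal degrees in the limit? Which exponents are possible, and how are the two sides related?

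This paper answers these questions for models with a fixed directing parameter, under the sole assumption that the degree of a uniformly chosen book has a limit law $\mu$. Suppose that $\mu$ is not concentrated at $1$ or at $\infty$.

- The law $\mu$ is a power law of some exponent $1+b$, with no slowly varying correction. Its mass at one lies between $b/(1+b)$ and $b$, and the two extremes characterize (2) and (1) (Theorem 4).
- Either $\mu$ is a Sibuya law, or the empirical degree distribution remains random and the readers have the reciprocal tail index $1/b$ (Theorem 5).
- All the values of $(b,\mu(1))$ that Theorem 4 permits occur. Caron's model attains them all except for the lower boundary, which is attained with a threshold link (Theorem 7 and Corollary 8).

The proof orders the books at random, as in min-wise hashing [8]. The degree of the first book read is then the number of ties for first place in a sample from a random distribution. Such ties have been studied for fixed distributions [3] and for stick-breaking ones [17]. Here they are governed by the overshoots of an increasing process that need not be a subordinator, or even Markov. The main step is to show that convergence of these overshoots still forces regular variation, as it does for subordinators by the Dynkin–Lamperti theorem [4].

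## 2 Statistical model

### 2.1 Exchangeable bipartite graphs

Let $(X,\tilde\lambda)$ and $(Y,\lambda)$ be $\sigma$-finite Borel spaces of reader types and book types. A *bipartite graphex* consists of measurable functions $W:X\times Y\to[0,1]$, $\tilde S:X\to\mathbb R_+$ and $S:Y\to\mathbb R_+$, and a constant $I\ge0$.

Readers $\tilde\Pi=\{(t_i,x_i)\}$ and books $\Pi=\{(s_j,y_j)\}$ are independent Poisson processes with intensities $dt\,\tilde\lambda(dx)$ and $ds\,\lambda(dy)$. We call $t_i,s_j\in\mathbb R_+$ their labels. Given these processes, edges are drawn independently as follows.

- Reader $i$ reads book $j$ with probability $W(x_i,y_j)$.
- Reader $i$ has additional private books, whose labels form a Poisson process of rate $\tilde S(x_i)$. Likewise, book $j$ has private readers at rate $S(y_j)$.
- Isolated edges occur at rate $I$ in the quadrant of labels.

Let $\mathcal G_{t,s}$ consist of the edges with reader label at most $t$ and book label at most $s$, together with their endpoints. Throughout, these graphs are almost surely finite and not almost surely empty. By Kallenberg's theorem [20], every separately exchangeable simple point process on $\mathbb R_+^2$ is a mixture of models of this form. We keep the graphex fixed.

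The *popularity* of a book, the *activity* of a reader, and their tails are

$$p(y)=\int W(x,y)\tilde\lambda(dx)+S(y),\qquad \nu(u)=\lambda\{p>u\},$$

$$q(x)=\int W(x,y)\lambda(dy)+\tilde S(x),\qquad \tilde\nu(v)=\tilde\lambda\{q>v\}.$$

A book of type $y$ has a Poisson$(tp(y))$ number of readers in $[0,t]$. We have $\nu(u)<\infty$ for $u>0$. Otherwise infinitely many books would each belong to $\mathcal G_{1,1}$ with probability at least $1-e^{-u}$, and by Fatou's lemma this graph would be infinite with positive probability.

Given $\tilde\Pi$, the labels of the books with exactly $k\ge1$ readers in $[0,t]$ form independent homogeneous Poisson processes. Let $\Phi_k(t)$ be their rates. Their sum is

$$\Phi(t)=\int\Big[1-e^{-tS(y)}\prod_{t_i\le t}(1-W(x_i,y))\Big]\lambda(dy)+\sum_{t_i\le t}\tilde S(x_i)+It. \tag{3}$$

Put $P_t(k)=\Phi_k(t)/\Phi(t)$, with $0/0=0$. Let $\theta_t$ be the smallest label of a book with a reader in $[0,t]$, and let $D_t$ be the number of its readers in $[0,t]$. Both are set to $\infty$ if there is no such book. Given $\tilde\Pi$, the variable $\theta_t$ is exponential with rate $\Phi(t)$, and $D_t=k$ with probability $P_t(k)$.

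### 2.2 Three settings

Our results apply to three kinds of growing graphs. Each has an associated bipartite graphex and a scale factor $s_t$.

**(A) Bipartite graphex processes.** We observe $\mathcal G_{t,s_t}$, where $s_t$ is deterministic and bounded away from zero, and the graph is nonempty with probability tending to one. The last condition is automatic if $s_t\to\infty$.

**(B) Feature allocations.** The reading lists $Z_1,Z_2,\dots$ are i.i.d. finite subsets of a Borel space, not almost surely empty. By de Finetti's theorem this describes any exchangeable sequence of lists, given its directing measure. We observe the first $\lfloor t\rfloor$ readers and put $s_t=1$.

Let $Y$ be the countable set of books that belong to $Z_1$ with positive probability, and let $\lambda$ be counting measure. Almost surely no other book is read twice. The type $x$ of a reader is its list, $\tilde\lambda$ is the law of $Z_1$, $W(x,y)=\mathbf 1_{y\in x}$, $\tilde S(x)=|x\setminus Y|$ and $S=I=0$. Thus $\tilde\nu(v)=\mathbb P(|Z_1|>v)$ is the tail of the degree of a reader.

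**(C) Ordinary graphex processes [24, 7].** There is a single Poisson process of vertices. Distinct vertices are joined according to a symmetric $W$, each vertex has leaves at rate $S(y)$, and isolated edges occur at rate $I$. We observe the edges with both labels at most $t$, again assumed finite in number and not almost surely absent. We put $s_t=t$, and "book" means any vertex. The edges between $(s,s+t]$ and $[0,s]$ form a copy of $\mathcal G_{t,s}$ with $\tilde\lambda=\lambda$ and $\tilde S=S$. This is the associated bipartite graphex.

In each setting, let $K_t$ be the number of books of positive degree and $\hat P_t(k)$ the proportion of them with degree $k$. Our only further hypothesis is

$$\mu(k)=\lim_{t\to\infty}\mathbb E\,\hat P_t(k)\quad\text{exists for every }k\ge1. \tag{L}$$

We assign any missing mass to $\infty$. Then (L) says that the degree of a uniformly chosen book converges in law on $\{1,2,\dots,\infty\}$.

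**Proposition 1** *(i) Condition (L) holds if and only if $D_t$ converges in law to $\mu$.*

*(ii) If $\Phi(t)\to\infty$ in probability, then on a suitable probability space $K_t/(s_t\Phi(t'))\to1$ and $\hat P_t(k)-P_{t'}(k)\to0$ in probability. Here $t'=t$ in (A) and (B), and $t'=t-1$ in (C).*

**Proof.** In (A), given $\tilde\Pi$, there are Poisson$(s_t\Phi(t))$ books, with i.i.d. degrees of law $P_t$. Hence $|\mathbb E\hat P_t(k)-\mathbb P(D_t=k)|\le\mathbb P(K_t=0)$, and (ii) is the law of large numbers.

In (B), $\Phi(t)$ and $P_t$ are exactly the number of books and the empirical degree distribution after an independent Poisson$(t)$ number of readers. Take $n\le n'$ and delete the last $n'-n$ of $n'$ readers. By exchangeability, the expected proportion of books whose degree, capped at $k+1$, is changed is at most $(k+1)(1-n/n')$. Applying this to $\lfloor t\rfloor$ and the Poisson number gives both claims.

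In (C), suppose first that $S=0$ almost everywhere, $I=0$ and $\lambda\{p>0\}<\infty$. Given the unlabelled observed graph, the labels of its vertices are i.i.d. uniform. So $\mathbb E\hat P_t(k)$ is the probability that the vertex with the smallest label has degree $k$, a fact that holds for every graphex. In the present case there is a first vertex with $p>0$, and its degree diverges. Both limits in (i) are then $\delta_\infty$.

Otherwise, every interval $[0,s]$ almost surely contains a vertex with a neighbor beyond $s$. For large $t$, the first vertex of the graph of size $s+t$ is then the first book of the copy of $\mathcal G_{t,s}$, with the same degree, unless some edge has both labels in $[0,s]$. The probability of this exception vanishes as $s\to0$, which proves (i).

For (ii), the vertices with label at most $1$ form a Bernoulli$(1/t)$ sample of the observed vertices. Apart from finitely many vertices, not depending on $t$, they are the books of a copy of $\mathcal G_{t-1,1}$ and have the same degrees. The size of the sample diverges, so $K_t/t\to\infty$ in probability. The claim follows from case (A) and the law of large numbers for the sample. ∎

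### 2.3 A latent coverage process

We now condition on the books. Given $\Pi$, the readers of all kinds, together with their lists, form a Poisson process. The rate of readers having a book in $[0,s]$ is

$$H(s)=\int\Big[1-e^{-s\tilde S(x)}\prod_{s_j\le s}(1-W(x,y_j))\Big]\tilde\lambda(dx)+\sum_{s_j\le s}S(y_j)+Is .$$

This is the cumulative intensity of the label of a reader's first book. It is finite, nondecreasing and right-continuous, with $H(0)=0$. It jumps only at the labels $s_j$, where

$$H(s_j)-H(s_j-)\le p(y_j)\le H(s_j). \tag{4}$$

Let $H^{(s)}$ be the same functional of the books after $s$, shifted back to the origin. Then

$$H^{(s)}(s')\le H(s+s')\le H(s)+H^{(s)}(s'). \tag{5}$$

For $u>0$ define

$$T(u)=\inf\{s:H(s)>u\},\qquad A(u)=H(T(u)),\qquad U(u)=\mathbb E\,T(u),$$

with $A(u)=\infty$ if $T(u)=\infty$. We have $T(u)>0$ and $H(T(u)-)\le u\le A(u)$. Applying the first inequality of (5) to successive intervals of length $s$, which are independent, gives

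$$U(u)\le s/\mathbb P(H(s)>u). \tag{6}$$

Since the graph is not almost surely empty, there is $u_0>0$ such that $0<U(u)<\infty$ for all $u\le u_0$.

**Proposition 2** *Let $\xi$ be a standard exponential variable independent of $\Pi$. Then $\theta_t$ has the law of $T(\xi/t)$. Moreover, $D_t$ converges in law if and only if $A(u)/u$ converges in law on $[1,\infty]$ as $u\to0$. The limits $\mu$ and $R$ are related by*

$$\mu(>k)=\mathbb E\,(1-1/R)^k,\qquad k\ge1. \tag{7}$$

**Proof.** Let $u_1<u_2<\cdots$ be an independent Poisson process of rate $t$, with $u_1=\xi/t$. Given $\Pi$, the labels of the first books of the readers in $[0,t]$ are distributed as the finite values among the $T(u_i)$. Any of these readers who reads the book $\theta_t$ has it as first book. So we may take $\theta_t=T(u_1)$, and $D_t$ is the number of points $u_i$ in $[u_1,A(u_1)]$. That is,

$$D_t-1\mid\Pi,\xi\ \sim\ \mathrm{Poisson}\big(tA(\xi/t)-\xi\big). \tag{8}$$

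If $A(u)/u$ converges to $R$, the Poisson parameter converges to $\xi(R-1)$, with $\xi$ and $R$ independent. Integrating over $\xi$ gives (7).

Conversely, for $a>0$, (8) yields

$$\mathbb E\Big(\frac a{1+a}\Big)^{D_{(1+a)t}}=a\int_0^\infty e^{-az}\,\mathbb E\,e^{-tA(z/t)}\,dz .$$

The functions $z\mapsto\mathbb E e^{-tA(z/t)}$ are nonincreasing, with values in $[0,1]$. If $D_t$ converges in law, their Laplace transforms converge. By Helly's theorem and uniqueness of Laplace transforms, the functions converge at all $z$ outside a countable set. Putting $u=z/t$, we see that $\mathbb E e^{-zA(u)/u}$ converges as $u\to0$ for every such $z$. Hence $A(u)/u$ converges in law on $[1,\infty]$. ∎

### 2.4 Three inequalities

For a subordinator, the law of $A(u)$ satisfies exact renewal identities. The following inequalities replace them. The second is a "new better than used" bound of the kind found in reliability theory [2].

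**Proposition 3** *For $0<u<v\le u_0$,*

$$\nu(v)\,U(u)\le\mathbb P(A(u)>v)\le\nu(v-u)\,U(u), \tag{9}$$

$$\mathbb P(A(u)>v)\,U(v)\le U(u), \tag{10}$$

$$U(v)\ge U(u)+\mathbb E\big[U(v-A(u));\,A(u)<v\big]. \tag{11}$$

**Proof.** The variable $T=T(u)$ is an integrable stopping time for the right-continuous filtration of $\Pi$. Let $N_z$ be the number of books with $s_j\le T$ and $p(y_j)>z$. By optional stopping, $\mathbb EN_z=\nu(z)U(u)$.

By (4), a book with $p(y_j)>v$ has $H(s_j)>v$. If its label is at most $T$, that label equals $T$, and $A(u)>v$. Conversely, if $A(u)>v$, then $H$ jumps by more than $v-u$ at $T$, so by (4) the book at $T$ has popularity above $v-u$. Thus $N_v\le\mathbf 1_{A(u)>v}\le N_{v-u}$, which gives (9).

By the strong Markov property of $\Pi$, the process $H^{(T)}$ is a copy of $H$ independent of $(T,A(u))$. Let $T'$ denote its passage times. If $A(u)>v$, then $T(v)=T$. Otherwise $T(v)\le T+T'(v)$ by the first inequality of (5). Hence $U(v)\le U(u)+\mathbb P(A(u)\le v)U(v)$, which is (10).

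If $A(u)<v$, the second inequality of (5) gives $T(v)\ge T+T'(v-A(u))$. Taking expectations proves (11). ∎

## 3 Characterization of the limiting degree distributions

We use the standard facts on regular variation (uniform convergence, Potter's bounds, Karamata's theorem and the monotone density theorem) from [5, Chapter 1].

**Theorem 4** *In any of the settings (A), (B) and (C), assume (L) with $\mu\ne\delta_1,\delta_\infty$. Then $\mu(\infty)=0$, and there are constants $b,C\in(0,\infty)$ with the following properties.*

*(i) The popularity tail $\nu$ is regularly varying at zero with index $-b$.*

*(ii) For all integers $k>b$,*

$$C\,\frac{\Gamma(k+1)}{\Gamma(k+1+b)}\le\mu(>k)\le C\,\frac{\Gamma(k-b)}{\Gamma(k)}. \tag{12}$$

*Thus $\mu(>k)=Ck^{-b}(1+O(1/k))$. Moreover $\mu(k)\sim bC\,k^{-1-b}$.*

*(iii) We have $\mu(>k)\le\mathrm{YS}_b(>k)$ for every $k$, and*

$$\frac b{1+b}\le\mu(1)\le b. \tag{13}$$

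*Equality holds on the left if and only if $\mu=\mathrm{YS}_b$. It holds on the right if and only if $b<1$ and $\mu=\mathrm{Sib}_b$.*

**Proof.** By Propositions 1 and 2, $A(u)/u$ converges in law to some $R$. Put $g(r)=\mathbb P(R>r)$. All limits in $u$ are taken as $u\to0$. Apply (9) with $v=(r+1)u$ and with $v=ru$. The portmanteau theorem gives, for $r>1$,

$$g(r+1)\le\liminf\nu(ru)U(u)\le\limsup\nu(ru)U(u)\le\mathbb P(R\ge r)\le g(r-1). \tag{14}$$

*Step 1: $g$ decays at most polynomially.* Since $\mu\ne\delta_1$, there is $r_0\in(1,2]$ with $g(r_0)>0$. By (10), $\limsup U(r_0u)/U(u)\le1/g(r_0)$. Iterating and using monotonicity of $U$, we find $C_0,\beta<\infty$ such that

$$\limsup U(ru)/U(u)\le C_0r^\beta,\qquad r\ge1.$$

Let $r>1$ and $u'=ru/(r_0-1)$. The upper bound in (9) gives $\nu(ru)U(u')\ge\mathbb P(A(u')>r_0u')$. Together with (14), this shows that for some $c_0>0$,

$$g(r-1)\ge g(r_0)\liminf\frac{U(u)}{U(u')}\ge c_0r^{-\beta},\qquad r>1. \tag{15}$$

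*Step 2: $\nu$ is regularly varying.* Fix $\ell\ge1$. By (14), for every $r\ge2$, all limit points of $\nu(\ell u)/\nu(u)$ lie in the interval

$$\left[\frac{g(\ell r+1)}{g(r-1)},\ \frac{g(\ell r-1)}{g(r+1)}\right]\subset(0,\infty).$$

Let $Q\ge1$ be the ratio of the largest limit point to the smallest. It does not depend on $r$, and

$$Q\le\frac{g(r-1)}{g(r+1)}\cdot\frac{g(\ell r-1)}{g(\ell r+1)} .$$

Multiply these inequalities over $r=2,4,\dots,2n$. Since $g$ is nonincreasing and $\ell\ge1$, both products telescope to give

$$Q^n\le\frac1{g(2n+1)\,g(2\ell n+1)}.$$

By (15) the right side grows at most polynomially in $n$, so $Q=1$. Thus $\nu(\ell u)/\nu(u)$ has a positive limit for every $\ell\geq 1$. This limit is multiplicative and nonincreasing in $\ell$, so it equals $\ell^{-b}$ for some $b\in[0,\infty)$.

*Step 3: bounds on the law of $R$.* Use the lower bound of (14) at $r$ and the upper bound at $r+2$. By Step 2,

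$$r^bg(r+1)\le\liminf\nu(u)U(u)\le\limsup\nu(u)U(u)\le(r+2)^bg(r+1).$$

The outer terms are positive and finite, and their ratio tends to one as $r\to\infty$. Hence

$$\nu(u)U(u)\to c\in(0,\infty), \tag{16}$$

and $U$ is regularly varying with index $b$. Now pass to the limit in (9), (10) and (11) with $v=ru$. Using right-continuity of $g$ for the first bound and Fatou's lemma for the last, we obtain for all $r>1$

$$c\,r^{-b}\le g(r)\le c\,(r-1)^{-b},\qquad g(r)\le r^{-b}, \tag{17}$$

$$\mathbb E\big[(r-R)^b;\,R<r\big]\le r^b-1. \tag{18}$$

If $b=0$, then (18) forces $R=\infty$ almost surely, so $\mu=\delta_\infty$, which is excluded. Hence $b>0$, and $R$ is finite by (17). This proves (i) and $\mu(\infty)=0$.

*Step 4: bounds on $\mu$.* By (7),

$$\mu(>k)=\int_0^1g(1/x)\,k(1-x)^{k-1}dx .$$

Inserting (17) and evaluating the beta integrals gives (12) with $C=c\,\Gamma(1+b)$, and also $\mu(>k)\le\mathrm{YS}_b(>k)$. The sequence $\mu(k)=\mathbb E[R^{-1}(1-1/R)^{k-1}]$ is nonincreasing, so the monotone density theorem completes (ii).

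The case $k=1$ gives $\mu(1)\ge b/(1+b)$. Equality forces $g(1/x)=x^b$ almost everywhere, and hence $\mu=\mathrm{YS}_b$.

Finally, integrate (18) against $r^{-b-1-n}dr$ over $(1,\infty)$, for an integer $n\ge1$. The left side becomes $\mathrm B(b+1,n)\,\mathbb ER^{-n}$, where $\mathrm B$ is the beta function, and the right side becomes $b/(n(n+b))$. Therefore

$$\mathbb ER^{-n}\le\frac{\Gamma(n+b)}{\Gamma(b)\,n!}. \tag{19}$$

For $n=1$ this reads $\mu(1)\le b$. If equality holds, then $b=\mu(1)<1$, and (18) is an equality for almost every $r$. So (19) is an equality for every $n$. These are the moments of the Beta$(b,1-b)$ law, and (7) gives $\mu=\mathrm{Sib}_b$. The converses follow from (1) and (2). ∎

## 4 Growth of the graph and activity of the readers

Theorem 4 concerns the expected degree distribution. The next result describes a single observed graph. Put

$$L(t)=\nu(1/t),\qquad h(t)=t\,\tilde\nu(L(t)).$$

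The function $L$ is regularly varying with index $b$. The quantity $h(t)$ is the expected number of readers in $[0,t]$ whose activity exceeds $L(t)$.

**Theorem 5** *Under the assumptions of Theorem 4, the following hold as $t\to\infty$.*

*(i) The ratio $K_t/(s_tL(t))$ and its reciprocal are bounded in probability. For every $\varepsilon>0$,*

$$\lim_{k\to\infty}\limsup_{t\to\infty}\ \mathbb P\left(\Big|k^b\,\hat P_t(>k)\,\frac{K_t}{s_tL(t)}-1\Big|>\varepsilon\right)=0 .$$

*(ii) If $\mu$ is a Sibuya law, then $K_t/(s_tL(t))\to\Gamma(1-b)$ and $\hat P_t(k)\to\mu(k)$ in probability for each $k$, and $h(t)\to0$.*

*(iii) Otherwise $\hat P_t(1)$ does not converge in probability to a constant, and*

$$0<\liminf h(t)\le\limsup h(t)<\infty .$$

*In particular $\tilde\nu(v)=v^{-1/b+o(1)}$ as $v\to\infty$.*

By (i), the observed graph has the deterministic tail index $b$, although the prefactor may be random.

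**Proof.** We show first that $\Phi(t)$ is of order $L(t)$, which diverges. By Proposition 1 it is then enough to prove all the statements for $\Phi(t)$ and $P_t$.

*Part (i).* By (16), $L(t)U(z/t)\to cz^b$ for every $z>0$. By Proposition 2, for $M,M'>0$,

$$\mathbb E\min(\theta_tL(t),M)\le L(t)\int_0^{M'}U(z/t)e^{-z}dz+Me^{-M'} .$$

Letting $t\to\infty$ and then $M'\to\infty$ gives

$$\limsup_t\ \mathbb E\min(\theta_tL(t),M)\le c\,\Gamma(1+b)=C. \tag{20}$$

In the other direction, (6) gives, for $\delta,\varepsilon>0$,

$$\limsup_t\mathbb P(\theta_tL(t)<\varepsilon)\le\delta+\limsup_t\frac{\varepsilon}{L(t)U(\delta/t)}=\delta+\frac\varepsilon{c\,\delta^b}.$$

So $\theta_tL(t)$ and its reciprocal are bounded in probability. Since $\theta_t$ is conditionally exponential with rate $\Phi(t)$, the same is true of $\Phi(t)/L(t)$.

Let $\xi_k$ have the Gamma$(k+1,1)$ law. A book of type $y$ has more than $k$ readers in $[0,t]$ with probability $\mathbb P(\xi_k<tp(y))$. Compare this event with $\{k<tp(y)\}$ and integrate over $y$. Private books have degree one, so for $k\ge1$

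$$\mathbb E\,\big|\Phi(t)P_t(>k)-\nu(k/t)\big|\le\mathbb E\,\big|\nu(\xi_k/t)-\nu(k/t)\big| .$$

For $k>b$, Potter's bounds show that the right side, divided by $L(t)$, tends to $\mathbb E|\xi_k^{-b}-k^{-b}|$. This is $o(k^{-b})$ by Scheffé's lemma. As $\nu(k/t)\sim k^{-b}L(t)$, part (i) follows.

*A thinning identity.* Let $\mathcal F_t$ be generated by the types of the points of $\tilde\Pi$ with label at most $t$, without their labels. All reader labels in $[0,t]$ are independent and uniform. Hence, for $0<a\le1$ and $l\ge1$,

$$\mathbb E[\Phi_l(at)\mid\mathcal F_t]=\sum_{k\ge l}\Phi_k(t)\binom kl a^l(1-a)^{k-l}. \tag{21}$$

With $f(a)=1-\sum_k\mu(k)(1-a)^k$, it follows that

$$\mathbb E\frac{\Phi(at)}{\Phi(t)}\to f(a),\qquad\mathbb E\frac{\Phi_1(at)}{\Phi(t)}\to af'(a). \tag{22}$$

Since $\mu\neq\delta_1,\delta_\infty$, the law $\mu$ is Sibuya exactly when $f$ is a power function. Also $\Phi(t)\ge q(x_i)$ whenever $t_i\le t$, so

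$$\mathbb P(\Phi(at)\le L(t))\le e^{-ah(t)}. \tag{23}$$

*Part (ii).* Here $b<1$ and $C=1/\Gamma(1-b)$. By (i), $\Phi(t)/t\to0$ in probability. The law of large numbers applied to (3) then forces $I=0$ and $\tilde S=0$ almost everywhere. Consequently

$$\mathbb E\Phi(t)=\int(1-e^{-tp})\,d\lambda=\mathbb E\,\nu(\xi/t)\sim\Gamma(1-b)L(t).$$

Let $V$ be any subsequential limit in law of $\Phi(t)/L(t)$. Fatou's lemma gives $\mathbb EV\le\Gamma(1-b)$. Letting $M\to\infty$ in (20) gives $\mathbb E[1/V]\le1/\Gamma(1-b)$. By the equality case of Jensen's inequality, $V=\Gamma(1-b)$ almost surely.

Hence $\Phi(at)/\Phi(t)\to a^b$ in $L^1$. Conditioning on $\mathcal F_t$ and using (21), we get $\sum_kP_t(k)(1-(1-a)^k)\to a^b$ in probability for each $a$. Convergence of generating functions gives $P_t(k)\to\mu(k)$ in probability. For small $a$ the left side of (23) tends to one, so $h(t)\to0$.

*Part (iii).* Suppose that $P_t(1)$ converges in probability to a constant, necessarily $\mu(1)$. Since $\Phi_1(at)=P_{at}(1)\Phi(at)$, (22) gives $af'(a)=\mu(1)f(a)$. Then $f$ is a power function, contrary to assumption.

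By (i), for small $a$ the left side of (23) is eventually at least $1/2$. Hence $\limsup h<\infty$.

Suppose now that $h(r_n)\to0$ for some sequence $r_n\to\infty$, and put $v_n=L(r_n)$. Choose $\tau_n$ with $\tau_n/r_n\to\infty$ so slowly that $\tau_n\tilde\nu(v_n)\to0$. Then $v_n/L(\tau_n)\to0$. Let $\Phi^n$ be defined by (3) after deleting the readers with $q(x_i)>v_n$. With probability tending to one, $\Phi^n=\Phi$ on $[0,\tau_n]$.

We use the Poincaré inequality for Poisson processes, combined with the Mecke formula [21, Theorems 18.7 and 4.1]. For a bounded functional $F$ it states that $\operatorname{Var}F\le\mathbb E\sum_i(F-F^{(i)})^2$, where $F^{(i)}$ is computed without the point $i$.

Fix $a\in(0,1]$. Deleting reader $i$ lowers $\Phi^n(a\tau_n)$ by the rate $d_i$ of books read by $i$ alone. We have $0\le d_i\le v_n$ and $\sum_id_i\le\Phi^n(a\tau_n)$. For $F=\min(\Phi^n(a\tau_n),ML(\tau_n))$, concavity of the minimum gives

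$$0\le F-F^{(i)}\le d_iF/\Phi^n(a\tau_n)\le d_i.$$

So $\sum_i(F-F^{(i)})^2\le v_nF$, and for every $M$

$$\operatorname{Var}\big(F/L(\tau_n)\big)\le Mv_n/L(\tau_n)\to0 .$$

By (i) and a diagonal argument, there is a subsequence along which $\Phi(a\tau_n)/L(\tau_n)$ converges in probability to a constant $\varphi(a)\in(0,\infty)$, for every rational $a\in(0,1]$. Applying (22) at the times $a'\tau_n$ gives $f(a)=\varphi(aa')/\varphi(a')$, whence $f(aa')=f(a)f(a')$. As $f$ is continuous, it is a power function, which is again a contradiction. Thus $\liminf h>0$.

The last assertion follows from $L(t)=t^{b+o(1)}$ and the monotonicity of $\tilde\nu$. ∎

**Corollary 6** *In settings (B) and (C), under the assumptions of Theorem 4 with $b>1$, the number of edges divided by $K_t$ is bounded in probability.*

**Proof.** Fix an integer $k>b$. The degree $d$ of a book of popularity $p$ is binomial or Poisson with mean at most $tp$. Hence $\mathbb E(d-k)_+\le\min(tp,(tp)^{k+1})$. Summed over the books with $p\le1$, these excesses have expectation at most

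$$s_t\int_0^1(k+1)z^k\nu(z/t)\,dz+s_t\int_1^t\nu(z/t)\,dz=O(s_tL(t)),$$

by Karamata's theorem. By Theorem 5(i), there are therefore $O_P(K_t)$ edges incident to such books or to books of degree one. In (B) there are no other edges. In (C) the other edges join two vertices with $p>1$. There are $O_P(t^2)$ such pairs, and $t^2=o(tL(t))$. ∎

## 5 Discussion

**Laws that cannot occur.** In the three settings, no choice of a fixed parameter gives a Poisson, geometric or log-normal limit. Power laws with a cutoff or a logarithmic correction are excluded too. In terms of the exponent $\eta=1+b$, the proportion of leaves must satisfy $1-1/\eta\le\mu(1)\le\eta-1$.

**Connection to preferential attachment.** The tree with attachment proportional to degree plus $\delta$ has $\eta=3+\delta$ and $\mu(1)=(2+\delta)/(3+2\delta)$ [18]. For $\delta>0$ this violates (13). For $\delta=0$ the degree law is $\mathrm{YS}_2(k)=4/(k(k+1)(k+2))$. It lies on the boundary, and Section 6 gives an exchangeable model with exactly this limit.

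**Exponents larger than two.** Such exponents fall under Theorem 5(iii), so they do not conflict with [6], where the empirical proportions converge in probability. They require readers whose activity is comparable to that of the whole sample, and an infinite expected number of edges. In setting (B), if $|Z_1|$ has moments of all orders, then case (iii) is impossible and every nontrivial limit is Sibuya. This covers ergodic edge-exchangeable multigraphs [10, 15], with edges as readers and vertices as books.

**Role of the assumptions.** With a prior on the graphex or the directing measure, the theorems apply conditionally on it. They can fail after averaging: mixing $\mathrm{Sib}_b$ over a uniform $b$ gives a tail heavier than every power. We make no claim when (L) fails. We determine the possible pairs $(b,\mu(1))$, but a description of all limit laws with a given $b$ remains open.

## 6 Illustrations on models based on completely random measures

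Take $W(\gamma,w)=1-e^{-\gamma w}$ and $S=\tilde S=I=0$, and let $\lambda$ and $\tilde\lambda$ be measures on $(0,\infty)$ that integrate $\min(1,w)$. In setting (A) this is Caron's model with a CRM on each side [11]. In setting (C), with $\tilde\lambda=\lambda$, it is the Caron–Fox model [12] without loops, up to a rescaling of the weights. In setting (B) we use Caron's model with fixed summable book weights $w_j$ and i.i.d. reader weights of law $\tilde\lambda$, and we put $\lambda=\sum_j\delta_{w_j}$. Let

$$\tilde\psi(z)=\int(1-e^{-\gamma z})\tilde\lambda(d\gamma).$$

**Theorem 7** *Suppose that $\lambda((w,\infty))$ is regularly varying at zero with index $-\sigma$, where $0<\sigma<1$. Suppose that $\tilde\psi$ is regularly varying at zero with index $\rho\in(0,1]$. Then (L) holds in each of the three settings. With $B\sim\mathrm{Beta}(\sigma,1-\sigma)$,*

$$\mu(>k)=\mathbb E(1-B^\rho)^k,\qquad b=\frac\sigma\rho,\qquad\mu(1)=\frac{\Gamma(\sigma+\rho)}{\Gamma(\sigma)\Gamma(1+\rho)}. \tag{24}$$

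The first assumption holds for the generalized gamma process of index $\sigma$, and for almost every draw of its weights. The second holds with $\rho=1$ if $\tilde\lambda$ has a finite, positive first moment. It holds with $\rho<1$ if the tail of $\tilde\lambda$ is regularly varying at infinity with index $-\rho$.

**Proof.** For the bipartite graphex $W$ we have $H(s)=\tilde\psi(G_s)$, where $G$ is the driftless subordinator with Lévy measure $\lambda$. Let $G^+(z)$ be its position when it first passes $z$. Under the assumption on $\lambda$, the Dynkin–Lamperti theorem [4, Chapter III] states that $G^+(z)/z$ converges in law to $1/B$ as $z\to0$.

The function $\tilde\psi$ is continuous and strictly increasing. With $u=\tilde\psi(z)$,

$$A(u)/u=\tilde\psi(G^+(z))/\tilde\psi(z),$$

which converges in law to $R=B^{-\rho}$. The probability $\mathbb P(R>r)$ is of order $r^{-\sigma/\rho}$, and $\mu(1)=\mathbb EB^\rho$. Propositions 1 and 2, with (17), give (24) in settings (A) and (C).

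In (B), take a Poisson$(t)$ number of readers and condition on their weights. The books are then independent. The number of books read, and the number with degree $k$, are sums of independent indicators. Their means are the quantities $\Phi(t)$ and $\Phi_k(t)$ of the graphex just considered. As $\Phi(t)\to\infty$, the empirical proportions differ from $P_t(k)$ by $o_P(1)$. The Poisson number can be replaced by $\lfloor t\rfloor$ as in Proposition 1. ∎

**Corollary 8** *In each of the settings (A), (B) and (C), the set of pairs $(b,\mu(1))$ arising from limits $\mu\ne\delta_1,\delta_\infty$ is exactly*

$$\Big\{(b,a):\ b>0,\ \ \frac b{1+b}\le a\le b,\ \ a<1\Big\}.$$

*Every such pair with $a>b/(1+b)$ is attained by a model of Theorem 7.*

**Proof.** Necessity is Theorem 4. For sufficiency, note that all pairs $(\sigma,\rho)$ are available in each setting, because $\sigma$ depends on small weights and $\rho$ on large ones. Fix $b$ and put $\sigma=b\rho$. Then

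$$\mu(1)=\frac b{1+b}\cdot\frac{\Gamma(1+\sigma+\rho)}{\Gamma(1+\sigma)\Gamma(1+\rho)}$$

is continuous in $\rho$ and tends to $b/(1+b)$ as $\rho\to0$. If $b<1$, it equals $b$ at $\rho=1$. If $b\ge1$, it tends to $1$ as $\rho\uparrow1/b$. This covers all pairs off the lower boundary.

For that boundary, use the link $W(\gamma,w)=\mathbf 1_{\gamma w>1}$. In (A) and (C), take $\tilde\lambda=\lambda$ with $\lambda((w,\infty))$ equal to $w^{-b}$ for $w\le1$ and to $1/w$ for $w\ge1$. In (B), take $w_j=j^{-1/b}$ and $\mathbb P(\gamma>z)=1/z$ for $z\ge1$. The graphs are finite, because only finitely many of the weights involved exceed any positive level.

The sets of readers of the different books are nested, so $H(s)=\max_{s_j\le s}p(y_j)$. Therefore $\mathbb P(A(u)>ru)=\nu(ru)/\nu(u)\to r^{-b}$ for $r>1$. Propositions 1 and 2 give $\mu=\mathrm{YS}_b$. ∎

| Model | Exponent $1+b$ | $\mu(1)$ | $\hat P_t\to\mu$ in probability |
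|---|---|---|---|
| Reader weights of finite mean ($\rho=1$) | $1+\sigma$ | $\sigma$ | yes |
| $\sigma=1/4,\ \rho=1/2$ | $3/2$ | $\approx0.381$ | no |
| $\sigma=\rho=1/2$ | $2$ | $2/\pi$ | no |
| $\sigma=1/2,\ \rho=1/4$ | $3$ | $\approx0.763$ | no |
| Threshold link, $b=2$ | $3$ | $2/3$ | no |

Table 1: Limiting degree laws of the books in five exchangeable models.

Table 1 lists some examples. In setting (A), let both sizes tend to infinity and apply Theorem 7 to each side in turn. The exponent of the books depends on the small book weights and the large reader weights. The exponent of the readers depends on the small reader weights and the large book weights. These four tails can be chosen independently, so Caron's model realizes, in the sense of (L), every pair of exponents in $(1,\infty)^2$.

## References

[1] L. Andreis, L. Avena, R.S. Hazra, and E. Matteini. Inhomogeneous random graphs: how heavy tails reshape connectivity. arXiv:2610.29564, 2026.

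[2] R.E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[3] Y. Baryshnikov, B. Eisenberg, and G. Stengle. A necessary and sufficient condition for the existence of the limiting probability of a tie for first place. *Statistics and Probability Letters*, 23(3):203–209, 1995.

[4] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[5] N.H. Bingham, C.M. Goldie, and J.L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[6] B. Bloem-Reddy, A. Foster, E. Mathieu, and Y.W. Teh. Sampling and inference for beta neutral-to-the-left models of sparse networks. In *UAI*, 2018.

[7] C. Borgs, J.T. Chayes, H. Cohn, and N. Holden. Sparse exchangeable graphs and their limits via graphon processes. *Journal of Machine Learning Research*, 18, 2018.

[8] A.Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

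[9] T. Broderick, M.I. Jordan, and J. Pitman. Beta processes, stick-breaking and power laws. *Bayesian Analysis*, 7(2), 2012.

[10] D. Cai, T. Campbell, and T. Broderick. Edge-exchangeable graphs and sparsity. In *NIPS*, 2016.

[11] F. Caron. Bayesian nonparametric models for bipartite graphs. In *NIPS*, 2012.

[12] F. Caron and E.B. Fox. Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society B*, 79(5), 2017.

[13] F. Caron, F. Panero, and J. Rousseau. On sparsity, power-law, and clustering properties of graphex processes. *Advances in Applied Probability*, 55(4), 2023.

[14] A. Catanzaro, R. van der Hofstad, and D. Garlaschelli. Clustering without geometry in sparse networks with independent edges. arXiv:2603.13159, 2026.

[15] H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. *Journal of the American Statistical Association*, 113, 2018.

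[16] A. Gnedin, B. Hansen, and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4:146–171, 2007.

[17] A. Gnedin, A. Iksanov, and A. Marynych. The Bernoulli sieve: an overview. arXiv:1005.5705, 2010.

[18] R. van der Hofstad. *Random Graphs and Complex Networks*, volume 1. Cambridge University Press, 2017.

[19] S. Janson. On edge exchangeable random graphs. *Journal of Statistical Physics*, 173, 2018.

[20] O. Kallenberg. Exchangeable random measures in the plane. *Journal of Theoretical Probability*, 3(1):81–136, 1990.

[21] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[22] J. Schweinsberg. The number of small blocks in exchangeable random partitions. *ALEA*, 7, 2010.

[23] Y.W. Teh and D. Görür. Indian buffet processes with power-law behavior. In *NIPS*, 2009.

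[24] V. Veitch and D.M. Roy. The class of random graphs arising from exchangeable random measures. arXiv:1512.03099, 2015.
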